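\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cM}{{\cal M}}
\newcommand{\OPT}{OPT_{\rm DS}}
\newcommand{\Viol}{{\rm Viol}}
\newcommand{\Wel}{{\rm Wel}}
\newcommand{\Pay}{{\rm Pay}}
\newcommand{\Err}{{\rm Err}}
\newcommand{\out}{{\rm out}}

\begin{document}

\title{Dominant-Strategy Auctions without Efficient Queries:\\ A Lower Bound for Markets of Fixed Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller who sees the prior only through value and quantile queries can earn a constant fraction of the optimal multi-item revenue with very few queries. With polynomially many he can come within $\epsilon$ of the optimum, if the players will overlook small gains from lying. We show that this efficiency is lost when the auction must be both nearly optimal and dominant-strategy incentive compatible (DSIC), even when the size of the market is fixed.

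There are absolute constants $n$ and $m$ such that, for $n$ additive players and $m$ items with independent values in $[1,2]$, every DSIC mechanism that makes $Q$ adaptive queries before the auction loses a $1/\mathrm{polylog}(Q)$ fraction of the optimal DSIC revenue on some instance. A $(1-\epsilon)$-approximation therefore needs $2^{(1/\epsilon)^{\Omega(1)}}$ queries as $\epsilon\to0$. The hard distributions are discrete, and no regularity is assumed. The bound also holds for samples, and for mechanisms that are only $Q^{-3}$-DSIC.

\medskip\noindent
{\bf Keywords:} mechanism design, dominant strategies, query complexity, sample complexity, multi-item auctions
\end{abstract}

\section{Introduction}

How much must a seller find out about the players' value distributions before he can run a good auction? Chen, Li, Li and Lu \cite{CLLL} made this question quantitative. Their seller asks an oracle for the quantile of a value, or for the value at a quantile, and then runs a dominant-strategy incentive compatible (DSIC) auction. For one item and $n$ players with values in $[1,H]$, they obtain a $1-\epsilon$ fraction of the optimal revenue with $O(n\epsilon^{-1}\log H)$ queries. For $m$ items and additive players with independent values, they obtain a constant fraction with $O(mn\log H)$ queries. They also point out what stands between this and near-optimality: a multi-item auction that is optimal for the learnt distribution comes with no guarantee on the true one.

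Later work got around this obstacle by relaxing the incentives. Gonczarowski and Weinberg \cite{GW} showed that $\mathrm{poly}(n,m,H,1/\epsilon)$ samples give an $\epsilon$-DSIC auction whose revenue is within $\epsilon$ of that of the best DSIC auction. A sample is a random quantile query, so the same number of queries suffices. For a single player or a single item their auction is exactly truthful.

One might expect exact truthfulness to be a technicality in general, or at least when $n$ and $m$ are constants. In that case there is no curse of dimensionality. The prior is a fixed number of distributions on an interval, and $Q$ queries determine each of them to precision $O(1/Q)$. The question is then simple to state: {\em in a market of fixed size, do $\mathrm{poly}(1/\epsilon)$ queries suffice to compete with a fully informed seller?} We show that they do not.

\subsection{Main Results}

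We compare with the best randomized DSIC auction for the true prior. This is the natural benchmark, since even a fully informed seller cannot always reach the optimal Bayesian incentive compatible (BIC) revenue in dominant strategies \cite{Yao}.

Our main result is Theorem \ref{thm:main}. Fix any $n$ and $m$ above two absolute constants, and let the players be additive with independent values in $[1,2]$. For all large $Q$, a DSIC mechanism that makes $Q$ queries before the auction loses at least a $(\log Q)^{-C}$ fraction of the benchmark on some instance, where $C$ is an absolute constant. In particular the query complexity is not bounded by $(1/\epsilon)^{f(n,m)}$ for any function $f$. Table \ref{tab} compares this with the known upper bounds.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Market & Incentives & Fraction of revenue & Queries\\
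\hline
one item & DSIC & $1-\epsilon$ & $O(n\epsilon^{-1}\log H)$ \cite{CLLL}\\
one player & DSIC & $1-\epsilon$ & $\mathrm{poly}(m,H,1/\epsilon)$ \cite{GW}\\
any $n,m$ & DSIC & any constant $<1/8$ & $O(mn\log H)$ \cite{CLLL}\\
any $n,m$ & $\epsilon$-DSIC & $1-\epsilon$ & $\mathrm{poly}(n,m,H,1/\epsilon)$ \cite{GW}\\
\hline
large constants $n,m$; $H=2$ & DSIC & $1-\epsilon$ & at least $2^{(1/\epsilon)^{\Omega(1)}}$ (Theorem \ref{thm:main})\\
\hline
\end{tabular}
\caption{Additive players with independent values in $[1,H]$. The last row is for $\epsilon\to0$.}
\label{tab}
\end{table}

The bound allows adaptive and randomized queries. It holds if the seller knows the support and all but one of the $nm$ distributions, and if truthfulness is required only on average over the seller's secret coins. It also holds for $Q^{-3}$-DSIC mechanisms. So the exponent of the incentive error matters. By \cite{GW}, an error of $Q^{-a}$ allows a revenue loss of $Q^{-a}$ for some small constant $a>0$. An error of $Q^{-3}$ forces a loss of $1/\mathrm{polylog}(Q)$.

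\subsection{Discussions}

\subparagraph*{Where the Hardness Comes From.}
Two main players each have a value that lies in a Cantor-like set of about $2^K$ points, which we call stones. A player's incentive constraints let the statement ``this outcome is chosen'' hop from one stone to the next, and the supply constraints pass the statement between the players. This creates $2^K$ chains, each with $O(K)$ links, from profiles where the seller wants the outcome to profiles where he does not. Every chain uses a stone that is almost never drawn. An informed seller breaks the chains cheaply by giving up on those stones. A seller who does not know which stones are rare loses $1/\mathrm{poly}(K)$.

\subparagraph*{Keeping the Market Fixed.}
With a fixed number of items we cannot name a chain by $K$ binary values, or devote an item to each of the $K$ scales. Instead the two players move in complementary ways, so that each one's position records the other's route. All scales share a few items, and a fixed system of linear constraints measures the scale of a value. A strictly convex trade-off between two shared items then makes the supply bind only when the players are at matching steps. Finally, a bounded number of auxiliary players make it unprofitable to violate the linear constraints.

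\subparagraph*{Sample Complexity.}
Dughmi, Han and Nisan \cite{DHN} proved a lower bound exponential in the number of items, for one player with correlated values. Our bound uses neither correlation nor high dimension. We know of no earlier bound for independent values in a fixed market that is superpolynomial in $1/\epsilon$. See Section \ref{sec:samples}.

\subparagraph*{Distributions within Bounded Distance.}
For bounded values, the optimal BIC revenue changes by at most a power of the distance between two priors \cite{BCD}, and so does the optimal revenue from one player \cite{HN}. This is what makes it safe to design for an approximate prior. Our proof exhibits product priors at Kolmogorov distance $2^{-\Omega(K)}$ whose optimal DSIC revenues differ by $1/\mathrm{poly}(K)$.

\subsection{Other Related Works}

For a single item, sample complexity is settled up to logarithmic factors in \cite{GHZ}. Models that combine or interpolate between samples and queries are studied in \cite{HHSW,JTWZ}. Gaps between DSIC and BIC revenue under a known prior are shown in \cite{Yao,Yin}. Banihashem, Hajiaghayi and Lucier \cite{BHL} prove a query lower bound for black-box DSIC reductions. Their queries go to an allocation algorithm, the objective is welfare, and the number of players grows.

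Two devices in Section \ref{sec:aux} appear in the hardness proofs of Liu, Liu and Wang \cite{LLW}. One is a two-point prior under which two prices for the grand bundle tie, so that every nearly optimal menu is close to a mixture of the two. The other is a rare high value that makes the seller pay for the largest allocation in a menu. We combine weighted versions of these devices to enforce arbitrary linear constraints.

\subsection{Future Directions}

Our constants $n$ and $m$ are large, and we have not tried to reduce them. We do not know the answer for two players and two items. We prove no matching upper bound. Our theorem also says nothing about a fixed $\epsilon$ with $n$ and $m$ growing, about unit-demand players, or about queries made after the bids are seen.

\section{Preliminaries}

\subsection{Bayesian Auctions}\label{sec:pre}

There are $n$ additive players and $m$ items. Player $i$'s value $v_{ij}$ for item $j$ is drawn from $\cD_{ij}$, and all $nm$ values are independent. An instance $\cI$ is given by the prior $\cD=\times_{ij}\cD_{ij}$. An {\em auction} maps bids to allocation probabilities $x_{ij}\ge0$ with $\sum_ix_{ij}\le1$, and to expected payments. It is {\em individually rational} (IR) if a truthful player's expected utility is nonnegative at every profile. It is {\em $\eta$-DSIC} if no player can raise his expected utility by more than $\eta$ by lying, whatever the others bid. DSIC means $0$-DSIC. We write $\OPT(\cI)$ for the optimal revenue of a DSIC and IR auction.

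Suppose two types $v_i,v_i'$ receive $x_i,x_i'$ against the same bids. Adding their two incentive constraints gives {\em monotonicity}:
\[(v_i-v_i')\cdot(x_i-x_i')\ge-2\eta .\]

All our priors have finite support, and it suffices to define auctions on the support. To extend a DSIC and IR auction, give a player nothing if some other player bids outside the support. Otherwise let a player who bids outside the support take his favorite entry of his menu, or nothing. Negative payments can be removed too, by raising all prices in a menu equally until the lowest is $0$.

\subsection{Query Complexity}

We use the model of \cite{CLLL}. A {\em value query} $v$ to a distribution $D$ returns $\Pr_{x\sim D}[x\ge v]$. A {\em quantile query} $q$ returns the largest $v$ with $\Pr_{x\sim D}[x\ge v]\ge q$.

A {\em query mechanism} $\cM$ tosses coins, makes adaptive queries, and then, before seeing the bids, selects an auction. As values will lie in $[1,2]$, we require the total payment in the selected auction to lie in $[0,2m]$. Averaging over the coins gives an auction $\cM(\cI)$ for each instance $\cI$. We call $\cM$ {\em $\eta$-DSIC} if every $\cM(\cI)$ is $\eta$-DSIC and IR. This holds in particular if every auction that $\cM$ can select is $\eta$-DSIC and IR.

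\section{The Lower Bound}

The following lemma is the building block. Its proof occupies Sections \ref{sec:aux}--\ref{sec:analysis}.

\begin{lemma}\label{lem:key}
There are constants $n_0,m_0,C_0$ with the following property. Let $n\ge n_0$, $m\ge m_0$, let $K$ be even and large enough, and let $U=\{0,1\}^{K-1}$. Then there are a number $R^*$ and additive instances $\cI_z$, $z\in\{0,1\}^U$, with $n$ players, $m$ items and independent values in $[1,2]$, such that:
\begin{itemize}
\item[(a)] The priors $\cD_z$ have a common finite support and differ in only one marginal. The support of this marginal contains disjoint blocks of consecutive points, one for each $u\in U$. The masses inside block $u$ depend only on $z_u$. Their sum is at most $1/|U|$. Neither this sum nor any mass outside the blocks depends on $z$.
\item[(b)] $\OPT(\cI_z)\ge R^*+K^{-C_0}$ for every $z$.
\item[(c)] Under the average $\bar\cD$ of the priors $\cD_z$, every $6^{-K}$-DSIC and IR auction has revenue at most $R^*$.
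\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:main}
There are constants $n_0,m_0,C$ such that the following holds for all $n\ge n_0$, $m\ge m_0$ and all $Q$ large enough in terms of $m$. For every $Q^{-3}$-DSIC query mechanism $\cM$ that makes at most $Q$ value and quantile queries, there is an instance $\cI$ with $n$ additive players, $m$ items and independent values in $[1,2]$ such that
\[Rev(\cM(\cI))\le\bigl(1-(\log Q)^{-C}\bigr)\,\OPT(\cI).\]
\end{theorem}

\begin{proof}
Let $K$ be the largest even integer with $6^K\le Q^3$, and draw $z$ uniformly. By (a), the answer to a query depends on at most one bit of $z$, and the query determines which bit. So for fixed coins there are at most $2^Q$ transcripts.

Let $q_u$ be the probability that $z_u=1$ given the coins and the transcript. The bits are independent, so their mutual informations with the transcript, given the coins, sum to at most $Q\ln2$. By Pinsker's inequality, $\sum_u2\,\bE(q_u-\frac12)^2\le Q\ln 2$. By (a), the posterior mean of $\cD_z$ is within total variation distance $\frac1{|U|}\sum_u|q_u-\frac12|$ of $\bar\cD$. The expectation of this distance is at most $\sqrt{Q/|U|}$.

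The selected auction is determined by the coins and the transcript. Hence drawing the values from $\bar\cD$ instead of $\cD_z$ changes its expected revenue by at most $2m\sqrt{Q/|U|}$. Each $\cM(\cI_z)$ is $6^{-K}$-DSIC and IR, so (c) gives
\[\bE_z\,Rev(\cM(\cI_z))\le R^*+2m\sqrt{Q/|U|}.\]
Since $Q\le6^{(K+2)/3}$ and $6^{1/3}<2$, the last term is $m2^{-\Omega(K)}$. By (b), the mechanism loses at least $K^{-C_0}/2$ on some $\cI_z$. As $\OPT(\cI_z)\le2m$ and $K=O(\log Q)$, the theorem holds with $C=C_0+1$.
\end{proof}

The proof only counts transcripts. It therefore applies as well to $Q$ arbitrary yes-or-no questions about the prior.

\section{Enforcing Linear Constraints with Auxiliary Players}\label{sec:aux}

We will describe the hard instances as two-player problems with side constraints. This section shows how to turn such a problem into an ordinary additive auction.

A {\em program} has two {\em main players}. Player $i$ has a set of items $M_i$ and a finite set of types $w_i\in[-1,1]^{M_i}$. Items in $M_1\cap M_2$ are {\em shared} and the others are {\em private}. The program also has $2^b\ge2$ {\em views} and a list of {\em registers}.

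An {\em assignment} specifies two things for every profile $w=(w_1,w_2)$. It gives each register a value in $[0,1]$, common to all views. In each view it gives allocations $x_i\in[0,1]^{M_i}$ whose {\em totals} $t_j=\sum_ix_{ij}$ are at most $1$.

Each view has a list of {\em constraints}. These are linear inequalities in the registers and the totals of that view, with coefficients that do not depend on $w$. Let $\Viol(w)\ge0$ be the largest amount by which a constraint fails at $w$. Let $\Wel(w)$ be the average of $\sum_iw_i\cdot x_i$ over the views. An assignment is {\em priced} if each view has prices, possibly negative, that make it DSIC and IR. Then $\Pay(w)$ is the average total price over the views.

\begin{lemma}\label{lem:aux}
Fix the numbers of items, views, registers and constraints. Let $Z$ be large enough and $\delta=Z^{-15}$. For every such program with coefficients in $[-Z,Z]$ there are a number $R_0\in[0,1]$ and an additive market with $O(1)$ players, $O(1)$ items and values in $[0,2]$, as follows. Main player $i$ values $j\in M_i$ at $Z^{-12}+\delta w_{ij}$ and the other items at $0$. The values of the other players are finitely supported and independent. For every distribution of $w$:
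\begin{itemize}
\item[(a)] Every priced assignment with prices in $[-Z,Z]$ yields a DSIC and IR auction with revenue at least $R_0\Pr[\Viol=0]+\delta(\bE\,\Pay-1/Z)$.
\item[(b)] For every $\eta$-DSIC and IR auction with $\eta\le Z^{-18}$ there is an assignment such that the revenue is at most $R_0+\delta(\bE[\Wel-Z\cdot\Viol]+1/Z)$. In each view, against each type of the other player, this assignment satisfies
\begin{equation}\label{eq:mono}
(w_i-w_i')\cdot(x_i-x_i')\ge-2\eta/\delta .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $p=Z^{-6}$ and $\theta=p^2$.

\subparagraph*{From constraints to items.}
Name the views by strings $\lambda\in\{0,1\}^b$. The {\em primary} unknowns are the bits of $\lambda$, the registers, and one vector of totals. Relax each constraint of view $\lambda^0$ by adding $Z'\sum_a|\lambda_a-\lambda^0_a|$ to its right side. Here $Z'=O(Z)$ is large enough to make the constraint vacuous in the other views. The added term is linear for $\lambda\in[0,1]^b$.

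After complementing unknowns and dividing by $O(Z)$, each nontrivial constraint reads $\sum_ud_uX_u\le d_0$, with all $d_u$ and $d_0$ in $[0,1]$. With a slack unknown it becomes $\sum_ud_uX_u+(1-d_0)\cdot1+X_{\rm slack}=1$. We now rewrite the system so that every equation says that some distinct unknowns in $[0,1]$ sum to $1$.
\begin{itemize}
\item The equation $X+X'=1$ produces a complement, and using it twice produces a copy. In this way each primary unknown occurs in just one equation, which contains no other primary unknown.
\item The equation $X=1$ produces the constant.
\item The equations $X+Y=1$ and $X'+Y'=1$, together with the {\em link} $d(1-Y)=1-Y'$, produce $X'=dX$.
\end{itemize}

Each equation is now an item, and its unknowns are the players' shares of that item. The equation containing $t_j$ is the program's item $j$. A {\em view player} holds the bits of $\lambda$, on {\em label items}, and the registers, on {\em register items}. Each linked pair, and each remaining unknown, is held by its own {\em gadget player}. A gadget player has a weight $d_a\in(0,1]$ for each of his items, and what we require of his shares $y_a$ is that $d_a(1-y_a)$ be the same for all $a$. The weights are $d$ and $1$ for a link, and all $1$ otherwise.

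If $\Viol(w)=0$, the system has an exact solution for each $\lambda$. Conversely, if for each $\lambda$ the equations and the requirements hold up to $\Delta$, then $\Viol(w)=O(Z\Delta)$.

\subparagraph*{Values.}
Every player values items that are not his at $0$. We may assume that he never receives them. The view player values a label item at $0$ or $2\theta$ with equal probability, and these values define $\lambda$. He values a register item at $2\theta$, or with probability $p^2$ at the {\em high} value $2\theta+1$.

A gadget player with $k$ items values item $a$ at $\theta+d_a\ell$, or with probability $p$ at the high value $\theta+d_a\ell+d_a$. Here $\ell=((1-p)^{-k}-1)/k$. His {\em bonus} is $(\ell-p)\sum_ad_a=O(p^2)$.

An auxiliary player is {\em calm} if he has no high value. His {\em prize} is $\sum d_ax_a$ over the items on which he is high, with $d_a=1$ for the view player. A player's {\em net payment} is his payment minus $\theta$ for each unit he receives. If there are $m'$ items, the revenue is $\theta m'$, plus the net payments, minus $\theta$ times the unsold amount. The next two claims are proved in Appendix \ref{app}.

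\begin{claim}\label{cl:gadget}
Fix the other players' bids. Let $y$ be a gadget player's allocation when he is calm. His expected net payment is at most his expected prize, plus his bonus, minus $\frac{p^2}2\max_{a,a'}|d_a(1-y_a)-d_{a'}(1-y_{a'})|$, plus $O(p^3)$.
\end{claim}

\begin{claim}\label{cl:view}
Fix the other players' bids. Let $y(\lambda)$ be the view player's allocation when he is calm, and let $s_a=\max_\lambda y_a(\lambda)$. His expected net payment is at most his expected prize plus
\[\frac{\theta b}2-\theta\,\bE_\lambda\Bigl[\sum_{{\rm labels}\ a}|y_a(\lambda)-\lambda_a|+\sum_{{\rm registers}\ a}(s_a-y_a(\lambda))\Bigr]+O(p^3).\]
\end{claim}

The prizes on an item sum to at most the largest weight of a player who is high on it, or $0$ if there is none. Let $R_0$ be the expected sum of these largest weights, plus all bonuses, plus $\theta m'+\theta b/2$. Then $R_0=O(p)$.

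\subparagraph*{Part (b).}
Fix $w$. In view $\lambda$, give the main players their allocations at the profile where the labels are $\lambda$ and all auxiliary players are calm. Let the registers be the numbers $s_a$ of Claim \ref{cl:view} when all gadget players are calm.

Let $\Delta$ be the largest of the following quantities over these $2^b$ profiles: the unsold amount, the differences in Claim \ref{cl:gadget}, and the summands in Claim \ref{cl:view}. Then $\Viol(w)=O(Z\Delta)$. Given $w$, each of these profiles has probability $\Omega(1)$. By IR, the main players' expected net payments sum to at most $\delta(\Wel(w)+O(p))$. Adding the two claims, the revenue given $w$ is at most
\[R_0+\delta\,\Wel(w)-\Omega(p^2/Z)\,\Viol(w)+O(p^3).\]
Since $p^2/Z=Z^2\delta$ and $p^3=\delta/Z^3$, the bound follows. Inequality (\ref{eq:mono}) is monotonicity.

\subparagraph*{Part (a).}
Use Mechanism \ref{mech}. In Step 3 a player with a high value for a register item takes all of it, and a player with value $2\theta$ for a label item buys it. In Step 4 a calm player takes the first entry and any other type takes the second. In Step 5 a player buys the offered items on which he is high. These choices are optimal and give nonnegative utility. Each menu depends only on the other players' bids, so the auction is DSIC and IR.

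\begin{algorithm}[htbp]
\floatname{algorithm}{Mechanism}
\caption{The auction for a priced assignment}\label{mech}
\begin{algorithmic}[1]
\STATE If all auxiliary players are calm, the main players get their allocations in view $\lambda$, with net payments equal to $\delta$ times their prices. Otherwise they get nothing.
\STATE If $\Viol(w)>0$, stop. Otherwise fix an exact solution of the system for $w$ and $\lambda$.
\STATE If all gadget players are calm, offer the view player each label item at price $2\theta$. For each register with value $s$, offer him the share $s$ at price $2\theta s$ or the whole item at price $2\theta+1-s$.
\STATE Consider a gadget player with solution $y$, and let $\Pi=d_a(1-y_a)$. If all other auxiliary players are calm, offer him $y$ at net price $\ell\sum_ad_ay_a$, or all his items at net price $\ell\sum_ad_a+\Pi$.
\STATE If some other auxiliary player is not calm, offer him each of his items at its high value, unless a gadget player with a larger weight is high on it (ties are broken by index).
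\end{algorithmic}
\end{algorithm}

If all auxiliary players are calm, the equations give feasibility. If exactly one is not calm, only he receives anything. If several are not calm, only Step 5 sells anything. So the auction is feasible.

Suppose $\Viol(w)=0$. By the choice of $\ell$, the expected net payment in Step 4 is $\ell\sum_ad_a$ whatever $\Pi$ is. This equals the expected prize plus the bonus. In Step 5 the net payment is at least the prize. In Step 3 the expected net payment is at least the expected prize plus $\theta b/2-O(p^4)$.

Bonuses, label payments and the price $\theta$ per unit are each $O(p^2)$, and they are lost with probability $O(p)$. A prize is lost only if the view player and a gadget player are both not calm, which has probability $O(p^3)$. So the revenue given $w$ is at least $R_0+\delta\,\Pay(w)-O(p^3+p\delta Z)$. If $\Viol(w)>0$, the same bound holds without $R_0$. This proves (a).
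\end{proof}

\section{The Hard Program}\label{sec:program}

Let $K$ be even and large. Put
\[T=2K,\qquad J=4K+1,\qquad\varphi(x)=e^{-x/J},\qquad\mu=\frac1{50J^2},\qquad\sigma=K^{-4}.\]
Two more parameters $\gamma$ and $\alpha$ are inverse polynomials in $K$. They are fixed, in this order, in Section \ref{sec:balanced}. We will apply Lemma \ref{lem:aux} with $Z=1/\alpha$, so $\delta=\alpha^{15}$. The numbers of items, views, registers and constraints will not depend on $K$.

\subsection{Stones}

For a binary string $u$ of length $j\le K$, define two {\em stones of depth $j$}:
\[L_u=\sum_{l\le j}(1+2u_l)5^{-l},\qquad R_u=L_u+5^{-j}-5^{-K}.\]
They coincide when $j=K$. For $j<K$ we have $L_u<L_{u0}\le R_{u0}<L_{u1}\le R_{u1}<R_u$, and each of the three strict inequalities has a gap of at least $5^{-j-1}$.

A string $c\in\{0,1\}^K$ defines a {\em path} $S_0(c),\dots,S_T(c)$, namely
\[L_\emptyset,\ L_{c_1},\ L_{c_1c_2},\ \dots,\ L_c=R_c,\ \dots,\ R_{c_1c_2},\ R_{c_1},\ R_\emptyset .\]
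Let $j(k)=\min\{k,T+1-k\}$. Step $k$ of the path has {\em letter} $b=c_{j(k)}$. Its length is $a_k(b)=(1+2b)5^{-j(k)}$ if $k\le K$, and $a_k(b)=(3-2b)5^{-j(k)}$ otherwise. A stone of depth $j$ is at distance at least $5^{-j-1}$ from all other stones, and the steps next to it have length at most $3\cdot5^{-j}$. So stones are {\em isolated}: no other stone lies within $1/20$ of the length of an adjacent step.

Fix $z\in\{0,1\}^U$. For each $u\in U$, call $L_u$ {\em light} if $z_u=0$, and $R_u$ light if $z_u=1$. Every path contains a light stone.

For binary words $v$ of length at most $T$, define two {\em reaches}. Let $G_1(\emptyset)=G_2(\emptyset)=0$. If $vb$ has length $k$, let
\begin{align*}
G_1(vb)&=\text{the largest stone that is not light and is at most }G_1(v)+1.05\,a_k(b),\\
G_2(vb)&=\text{the largest stone that is at most }G_2(v)+1.05\,a_k(1-b).
\end{align*}

\begin{lemma}\label{lem:reach}
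No word $v$ of length $T$ has $G_1(v)=G_2(v)=R_\emptyset$.
\end{lemma}

\begin{proof}
Suppose a reach is at most $S_{k-1}(c)$, and its next allowance is $1.05$ times step $k$ of the path of $c$. By isolation the new reach is at most $S_k(c)$. It is strictly smaller if the old reach was strictly below $S_{k-1}(c)$. For $G_1$ it is also strictly smaller if $S_k(c)$ is light.

Let $c$ be the first half of $v$, and let $c'$ be the second half reversed. After $K$ letters, $G_1\le L_c$. If $c<c'$ lexicographically, then $L_c<L_{c'}$. So $G_1$ is strictly behind the path of $c'$, and it stays behind. If $c=c'$, then $G_1$ is strictly behind from the light stone onwards. If $c>c'$, the first argument applies to $G_2$ and the complements of $c$ and $c'$.
\end{proof}

The {\em balanced} distribution on stones is that of $S_k(c)$ for uniform $k\in\{0,\dots,T\}$ and uniform $c$. It gives a stone of depth $j$ mass $2^{-j}/(T+1)$. The {\em $z$-tilted} distribution keeps the total mass of each pair $\{L_u,R_u\}$, $u\in U$, but gives only a $\delta\alpha$ fraction of it to the light stone.

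\subsection{Items and Types}

The {\em class} of a pair $(k,b)$ with $1\le k\le T$ consists of $b$, the parity of $k$, and whether $k\le K$. There are eight classes. The {\em level} of the pair is $l=\lfloor(j(k)-1)/2\rfloor\in\{0,\dots,K/2-1\}$. Pairs correspond one-to-one to combinations of a class and a level. Within a class, $k$ is an affine function of $l$ with slope $\pm2$.

For each class $\chi$ there are constants $\beta_{1\chi},\beta_{2\chi}$ in ${\cal B}=\{0.042,0.126,0.21,0.63\}$ such that, for all pairs in the class,
\[\beta_{1\chi}25^{-l}=1.05\,a_k(b),\qquad\beta_{2\chi}25^{-l}=1.05\,a_k(1-b).\]

Each main player $i$ has a private {\em master} item $O_i$, with value $1$ ({\em high}) or $-1$ ({\em low}). Player~1 has a private {\em cost} item with the fixed value $-\gamma$. Every other value is $w_{ij}=\alpha\omega_{ij}$, where $\omega_{ij}$ is a coarse part plus a fine part, as in Table \ref{tab:items}. We drop the player's index when it is clear.

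\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Items & Owner & Coarse part & Fine part\\
\hline
flag $F$ & one per player & $0$ (down), $1$ (up) & \\
position $P$ & one per player & $0,\ \pm\mu,\ \pm\beta$ for $\beta\in{\cal B}$ & $-\sigma S$, with $S$ a stone\\
helpers $H_\chi$ & eight per player & $0,\ \pm1$ & $0$ or $\sigma25^{-l}$, $0\le l<K/2$\\
$A_1,B_1,A_2,B_2$ & shared & $0,\ \pm1$ & \\
slope items $C_1,C_2$ & player 2 & $-1,\ 0,\ \varphi(0),\dots,\varphi(J)$ & \\
\hline
\end{tabular}
\caption{The remaining items. All are private except $A_1,B_1,A_2,B_2$.}\label{tab:items}
\end{table}

All masters, coarse parts and fine parts are independent. They are uniform, except for the stones. Player 2's stone is balanced. Player 1's stone is $z$-tilted in instance $z$, and so it is balanced under the average prior.

A type is {\em active} if its master is low, all its coarse parts are $0$, and at most one helper has a nonzero fine part. Its {\em state} is the pair $(k,b)$ given by the class and level of that helper. If there is no such helper, the state is $(0,0)$, which forms a ninth class.

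\subsection{Tests and Counters}

Constraints cannot mention the types. We therefore set up registers that a nearly optimal seller must fill with information about them.

A {\em literal} is a register whose intended value is $0$ or $1$, or the complement of such a register. The statement ``if $\ell_1,\dots,\ell_q$ then $E\le0$'' denotes the constraint $E\le\Gamma\sum_u(1-\ell_u)$, where $\Gamma$ is a large absolute constant. For a master $O$ we write $\hat t_O=t_O/\alpha$.

\subparagraph*{The master view.}
Register $s_i$ is intended to say that $O_i$ is high. The master view requires $t_{O_i}=s_i$ for $i=1,2$. It also requires the total of the cost item to equal the average output of the counters defined below. Every other view requires $\hat t_{O_1},\hat t_{O_2}\le2$.

\subparagraph*{Tests.}
A test asks whether $\omega_{ij}>\tau$. The threshold $\tau$ lies between the extreme values $\omega_{\min},\omega_{\max}$ of $\omega_{ij}$, at distance at least $K^{-O(1)}$ from its support. Let $i'$ be the other player, and put $b^+=(\tau-\omega_{\min})/2$ and $b^-=(\omega_{\max}-\tau)/2$. The test has registers $g^+,g^-$ subject to
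\[g^+\ge s_i,\qquad g^-\ge s_i,\qquad g^++g^-\le1+s_i .\]
It has two views, $+$ and $-$. Both require $\hat t_{O_{i'}}=0$, and $t_j=0$ if $O_{i'}$ is high. If $O_{i'}$ is low, they require
\[t_j=g^+,\quad\hat t_{O_i}=b^+g^+\quad\text{in view }+,\qquad\qquad t_j=1-g^-,\quad\hat t_{O_i}=b^-g^-\quad\text{in view }-.\]
The literal for ``$\omega_{ij}>\tau$'' is $g^+$. From now on every condition includes ``both masters are low'', and we add the constantly many tests that our conditions need.

\subparagraph*{Counters.}
A counter is defined on two private items $j,j'$ of one player. Write $\xi=\omega_j/\kappa$ and $\xi'=\omega_{j'}/\kappa$. Its {\em range condition} is $\xi,\xi'\in\{0\}\cup\{\rho^l:0\le l\le\Lambda\}$. There are two kinds.
\begin{itemize}
\item On two helpers, $\kappa=\sigma$, $\rho=1/25$ and $\Lambda=K/2-1$. The {\em output condition} is the range condition.
\item On the two slope items, $\kappa=1$, $\rho=e^{-1/J}$ and $\Lambda=J$. The output condition also requires $\xi'=0$.
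\end{itemize}
Tests express these conditions, and also the condition $\xi=1$.

A counter has a {\em table}. This is a nonincreasing function $\psi:\{0,\dots,\Lambda\}\to[0,1]$ with $\psi(0)=1$ and $\psi(l+1)=\pi\psi(l)-\pi'$, where $0<\pi\le e^{4/J}$ and $\pi'\ge0$. The {\em intended output} $\out^*$ is $\psi(l)$ if the output condition holds and $\max\{\xi,\xi'\}=\rho^l$. Otherwise it is $0$.

Put $\lambda_1=1+\mu$ and $\lambda_2=\rho/(1+\mu)$. The counter has registers $g_1,g_2,\out$ and two views. View $\nu\in\{1,2\}$ requires $t_j=g_\nu/2$ and $t_{j'}=\lambda_\nu g_\nu/2$. In addition:
\begin{itemize}
\item if the range condition holds, then $g_2\ge g_1$ and $g_1\ge\pi g_2-\pi'$;
\item if the range condition holds and $\xi=1$, then $g_1\ge1$;
\item if the output condition holds, then $\out\ge g_1$.
\end{itemize}

Counters serve two purposes. With $\psi\equiv1$, a counter on two helpers gives a literal saying that one of their fine parts is nonzero. We include this counter for every pair of helpers of a player. Then ``player $i$ is active and in class $\chi$'' is a conjunction of literals, for each of the nine classes.

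Next, let $f(l)$ be a nonconstant affine function, or an exponential function with ratio in $[e^{-4/J},e^{4/J}]\setminus\{1\}$. Then $\psi(l)=(f(l)-f(\Lambda))/(f(0)-f(\Lambda))$ is a table. When a constraint below mentions such a function $f$ of a level, it means $f(\Lambda)+(f(0)-f(\Lambda))\cdot\out$ for the corresponding counter.

\subsection{The Play View}

An active player 1 in state $(k,b)$ has {\em codes} $f_1=k$ and $f_2=2k+b$. An active player 2 in state $(k',b')$ has codes $h_1=k'+1$ and $h_2=2k'+b'$. All codes are integers in $[0,J]$. We have $f_1=h_1$ exactly when player 1 is one step ahead, and $f_2=h_2$ exactly when the states agree.

A helper of player 1 is {\em on} if its class has the parity of $k'+1$. A helper of player 2 is on if its class has the parity of $k$. Let $\tilde\beta_{i\chi}=\beta_{i\chi}$ if the helper is on, and $\tilde\beta_{i\chi}=0$ otherwise. Put $\mu_1=\mu$ and $\mu_2=-\mu$.

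We write $x$ for player 1's allocation and $y$ for player 2's. The {\em options} of a player depend only on the state of the other. Player 1 chooses $x_P\in\{0,1\}$ and receives, for all $\chi$ and $\nu\in\{1,2\}$,
\begin{equation}\label{eq:o1}
x_{H_\chi}=\tilde\beta_{1\chi}x_P,\qquad x_{A_\nu}=\frac12-\frac{h_\nu}{4J},\qquad x_{B_\nu}-\mu_\nu x_P=\frac12-\frac{\varphi(h_\nu)}4 .
\end{equation}
Player 2 chooses $y_P\in\{0,1\}$ and real numbers $o_1,o_2\in[0,J]$, and receives
\begin{gather}
y_{H_\chi}=\tilde\beta_{2\chi}y_P,\qquad y_{A_\nu}+y_{C_\nu}=1,\label{eq:o2}\\
y_{C_\nu}=\frac12-\frac{2o_\nu-f_\nu}{4J},\qquad y_{B_\nu}+\mu_\nu y_P=\frac12+\frac{2\varphi(o_\nu)-\varphi(f_\nu)}4 .\label{eq:o3}
\end{gather}
All other shares are $0$, and every share lies in $[0,1]$. The play view has the following constraints, with one copy for each class involved.
\begin{itemize}
\item[(P1)] Both flag items have total $0$. If both flags are up, the shared items have total $0$.
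\item[(P2)] If player 1's flag is up and player 2 is active, the totals satisfy (\ref{eq:o1}).
\item[(P3)] If player 2's flag is up and player 1 is active, the totals satisfy (\ref{eq:o2}). Suppose in addition that player 2 has $\omega_{A_\nu}=0$, $\omega_{B_\nu}=-1$, $\omega_{C_\nu}>0$ and $\omega_{C_{3-\nu}}=0$. Then the totals satisfy (\ref{eq:o3}) for this $\nu$, where $o_\nu$ is the level $l$ with $\omega_{C_\nu}=\varphi(l)$.
\item[(P4)] If both players are active, in state $(0,0)$ and on stone $L_\emptyset$, player 1's position item has total $1$. If both are active, in the same state $(T,b)$ and on stone $R_\emptyset$, player 2's position item has total $0$.
\end{itemize}
Tests express the conditions in (P4), since step $T$ has level $0$ and the two end stones are at distance $1/5$ from the others.

Finally, add views with no further constraints until the number $r$ of views is a power of two. Write $\overline{\out}$ and $\overline{\out}^*$ for averages over all counters, and let
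\[V^*=\bigl(1-\gamma\,\bE\,\overline{\out}^*\bigr)/r .\]
Intended outputs do not depend on the stones, so $V^*$ does not depend on $z$.

\section{The Revenue Gap}\label{sec:analysis}

\subsection{The Tilted Priors}

\begin{lemma}\label{lem:informed}
For every $z$ there is a priced assignment with prices $O(1)$ and $\bE\,\Pay\ge V^*-O(\alpha)$, such that $\Viol(w)=0$ whenever player 1's stone is not light.
\end{lemma}

\begin{proof}
All literals will be $0$ or $1$, the registers $s_i$ will be correct, and the other literals will be correct when both masters are low. Every expression $E$ in a conditional constraint will be $O(1)$. So for large $\Gamma$ we need to check such a constraint only when its condition holds.

In the master view, sell each master at price $1$ when it is high. Give player 1 the share $\overline{\out}^*$ of the cost item, at a price equal to its value. The expected total price is $rV^*$. In the other views every allocation will have value $O(\alpha)$ and price $O(\alpha)$, so a subsidy of $O(\alpha)$ ensures IR. The added views allocate nothing.

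\subparagraph*{Tests.}
If $O_i$ is high, set $g^+=g^-=1$. Otherwise let $g^+$ indicate $\omega_{ij}>\tau$, and let $g^-=1-g^+$. Give player $i$ the required totals if $O_{i'}$ is low, and nothing otherwise. In view $+$ his value is $\alpha g^+(b^+w_{iO_i}+\omega_{ij})$. We have $g^+=1$ exactly when $b^+w_{iO_i}+\omega_{ij}\ge b^++\omega_{\min}$, so a posted price implements this. View $-$ is symmetric.

\subparagraph*{Counters.}
Let $\Phi_\nu=\xi+\lambda_\nu\xi'$ and $\vartheta=\lambda_2/\lambda_1$. Set $g_\nu=\psi(l)$ for the least $l\in\{0,\dots,\Lambda\}$ with $\Phi_\nu\ge\vartheta^{l+\nu-1}$, and $g_\nu=0$ if there is none. The player's value in view $\nu$ is a positive multiple of $g_\nu\Phi_\nu$, and $g_\nu$ is nondecreasing in $\Phi_\nu$. So the usual single-parameter prices \cite{Myerson} implement it.

Suppose the range condition holds. Then $\vartheta\Phi_1\le\Phi_2\le\Phi_1$. The first inequality gives $g_2\ge g_1$. The second gives $g_1\ge\pi g_2-\pi'$ when $g_2$ comes from an index $l<\Lambda$. If it comes from $l=\Lambda$, then $\Phi_1>0$, so $\Phi_1\ge\rho^\Lambda$ and $g_1\ge\psi(\Lambda)\ge\pi\psi(\Lambda)-\pi'$. If $g_2=0$ there is nothing to check. Also $g_1=1$ when $\xi=1$.

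Let $\max\{\xi,\xi'\}=\rho^l$. The choice of $\mu$ gives $\vartheta^l\le\rho^l$ and $\vartheta^{l-1}>e^{-1/J}\rho^{l-1}$. Under the output condition, $\Phi_1=\rho^l$ for slope items and $\Phi_1\in[\rho^l,3\rho^l]$ for helpers. In both cases $g_1=\psi(l)$. So we may set $\out=\out^*$.

\subparagraph*{The play view.}
A player gets nothing if the other is not active. Player 2 also gets nothing if player 1's stone is light. Otherwise each takes a favorite option, at prices that we now define.

Let the stones be $S$ and $S'$, and the states $(k,b)$ and $(k',b')$. The state of a word is its length together with its last letter, and the empty word has state $(0,0)$. Let $v^-$ be $v$ without its last letter. Define
\begin{align*}
\tau_1&=\max\{G_1(v):\ v\text{ has state }(k',b'),\ S'\le G_2(v)\},\\
\tau_2&=\max\{G_2(v^-):\ v\ne\emptyset\text{ has state }(k,b),\ S\le G_1(v)\}.
\end{align*}
Each $\tau_i$ depends only on the other player's type. Options that include player $i$'s position item have price $-\alpha\sigma\tau_i$, and they are withdrawn if the set defining $\tau_i$ is empty. His other options have price $0$.

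Break ties in favor of the position item. Then an active player $i$ takes it exactly when his stone is at most $\tau_i$ plus his allowance. The allowance is $0$ unless his nonzero helper is on. In that case it is $1.05\,a_k(b)$ for player 1 and $1.05\,a_{k'}(1-b')$ for player 2. An active player 2 is indifferent about $o_\nu$, and we give him $o_\nu=(f_\nu+h_\nu)/2$.

Supply needs checking only when both players are active and $S$ is not light. Then $x_{A_\nu}+y_{A_\nu}=1$ and
\[x_{B_\nu}+y_{B_\nu}=1-\tfrac14\Bigl(\sqrt{\varphi(f_\nu)}-\sqrt{\varphi(h_\nu)}\Bigr)^2+\mu_\nu(x_P-y_P).\]
If $f_\nu\ne h_\nu$, the subtracted term is at least $1/(16eJ^2)>\mu$. Two cases remain.
\begin{itemize}
\item Let $k=k'+1$ and $x_P=1$. Some word $v$ with state $(k',b')$ has $S'\le G_2(v)$ and $S\le G_1(v)+1.05\,a_k(b)$. As $S$ is not light, $S\le G_1(vb)$. So $\tau_2\ge G_2(v)\ge S'$, and $y_P=1$.
\item Let the states agree and $y_P=1$. Some word $v$ with this state has $S\le G_1(v)$ and $S'\le G_2(v^-)+1.05\,a_k(1-b)$. Hence $S'\le G_2(v)$. So $\tau_1\ge G_1(v)\ge S$, and $x_P=1$.
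\end{itemize}
Thus the supply of $B_1$ and $B_2$ is respected.

A player whose flag is up is not active, so the other player gets nothing. This gives (P1), (P2) and the first part of (P3). In the second part of (P3), player 2 maximizes $-\varphi(l)o_\nu/(2J)-\varphi(o_\nu)/2$. The unique maximizer is $o_\nu=l$, as required.

At the first profile in (P4) we have $\tau_1=0$, so $x_P=1$. At the second, $y_P=1$ would give a word of length $T$ with $G_1(v)=G_2(v)=R_\emptyset$, as in the last case above. Lemma \ref{lem:reach} rules this out.
\end{proof}

\subsection{The Average Prior}\label{sec:balanced}

\begin{lemma}\label{lem:balanced}
There are inverse polynomials $\gamma$ and $\alpha$ such that the following holds for large $K$ when both stones are balanced. Every assignment that satisfies (\ref{eq:mono}) with $\eta=2\cdot6^{-K}$ has
\[\bE[\Wel-\Viol/\alpha]+\alpha\le V^*-K\alpha .\]
\end{lemma}

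We prove the lemma through four claims. Fix an assignment that satisfies (\ref{eq:mono}) and violates the conclusion. Let
\[\Err(w)=\Viol(w)+\sum_i\bigl|s_i(w)-{\bf I}_{O_i\text{ is high}}\bigr|,\qquad\bar e=\bE\,\Err .\]
All exponents hidden in $K^{O(1)}$ are absolute constants, independent of $\alpha$. Through Claim \ref{cl:counter} they are also independent of $\gamma$.

For random variables $X$ and $Y$, write $X\lesssim Y$ if $\bE(X-Y)^+\le K^{O(1)}(\bar e+\alpha)$. Write $X\approx Y$ if this holds in both directions. We may add $K^{O(1)}$ such relations, and multiply them by nonnegative factors of size $K^{O(1)}$. Each use of (\ref{eq:mono}) below divides it by a number that is at least $\alpha5^{-K}K^{-O(1)}$. For large $K$ the resulting slack is below $\alpha$, so we omit it.

A random profile is {\em spread} if it takes each value with at most $K^{O(1)}$ times its prior probability. At a spread profile, $\Err\approx0$. Everything but the stones is uniform on a set of size $K^{O(1)}$, and each end stone has mass $1/(T+1)$. So a profile stays spread if we move a player to an end stone, or change anything other than the stones in any way.

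We will twice use the following consequence of (\ref{eq:mono}) and the nonnegativity of shares. Suppose a player raises $\omega_j$ by at least $1$, and also raises either his master or his flag. If $x$ is his old allocation and $t'$ denotes the new totals, then
\begin{equation}\label{eq:excl}
x_j\le t'_j+2\hat t'_O\qquad\text{or}\qquad x_j\le t'_j+t'_F,\quad\text{respectively.}
\end{equation}

\begin{claim}\label{cl:test}
Consider a test for $\omega_{ij}>\tau$ and a spread profile. Restrict to the event that both masters are low and, if $j$ is shared, that $\omega_{i'j}\le0$. Then $g^+\approx{\bf I}_{\omega_{ij}>\tau}$.
\end{claim}

\begin{proof}
If $j$ is shared, apply (\ref{eq:excl}) to player $i'$ and his master. It shows that his share of $j$ is $\approx0$ in both views, whether $O_i$ is high or low. So in all cases $x_{ij}\approx t_j$ at the profiles used here.

Suppose $\omega_{ij}>\tau$. Compare with the profile in which $O_i$ is high and $\omega_{ij}=\omega_{\min}$. There the register is $\approx1$, since it must be at least $s_i$. In view $+$, inequality (\ref{eq:mono}) divided by $\alpha$ gives
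\[(\omega_{ij}-\omega_{\min}-2b^+)(g^+-1)\gtrsim0 .\]
The first factor is $\omega_{ij}-\tau\ge K^{-O(1)}$, so $g^+\approx1$. If $\omega_{ij}<\tau$, the same argument with $\omega_{\max}$ in view $-$ gives $g^-\approx1$. Then $g^+\lesssim1+s_i-g^-\approx0$.
\end{proof}

\begin{claim}\label{cl:counter}
For every counter, $\out\gtrsim\out^*$ at a profile drawn from the prior.
\end{claim}

\begin{proof}
We may assume that both masters are low. Keep the rest of the profile and vary $(\xi,\xi')$ within the range. All these profiles are spread. By Claim \ref{cl:test}, the counter's constraints hold there in the sense of $\lesssim$. In particular $g_1(1,0)\gtrsim1$.

In view 1, apply (\ref{eq:mono}) to $(\rho^l,0)$ and $(0,\rho^l)$. After dividing by $\alpha\kappa\rho^l$, we get
\[(\lambda_1-1)\bigl(g_1(0,\rho^l)-g_1(\rho^l,0)\bigr)\gtrsim0.\]
In view 2 we get in the same way $(\rho-\lambda_2)(g_2(\rho^{l+1},0)-g_2(0,\rho^l))\gtrsim0$. Both leading factors are $\Omega(\mu)$. With the two constraints relating $g_1$ and $g_2$, this gives
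\[g_1(\rho^{l+1},0)\gtrsim\pi g_1(\rho^l,0)-\pi'.\]
Since $\pi^l\le e^4$ for all $l\le\Lambda$, the errors add up with bounded weights. So $g_1(0,\rho^l)\gtrsim g_1(\rho^l,0)\gtrsim\psi(l)$ for every $l$.

By (\ref{eq:mono}) in view 1, the bound persists when the zero coordinate is raised. Hence $g_1\gtrsim\psi(l)$ whenever $\max\{\xi,\xi'\}=\rho^l$. The output constraint finishes the proof.
\end{proof}

Claim \ref{cl:counter} gives an absolute constant $c_1$ with $\bE(\out^*-\out)^+\le K^{c_1}(\bar e+\alpha)$ for all counters. We fix $\gamma=K^{-c_1}/2$.

\begin{claim}\label{cl:small}
We have $\bar e=O(K\alpha)$, and $\out\approx\out^*$ for every counter at every spread profile.
\end{claim}

\begin{proof}
Outside the master view the welfare is at most $O(\alpha+\Viol)$. In the master view we use $w_{iO_i}s_i={\bf I}_{O_i\text{ is high}}-|s_i-{\bf I}_{O_i\text{ is high}}|$. Therefore
\[r\,\bE\,\Wel\le1-\bE\sum_i\bigl|s_i-{\bf I}_{O_i\text{ is high}}\bigr|-\gamma\,\bE\,\overline{\out}+O(\alpha+\bE\,\Viol).\]
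We assumed that $\bE[\Wel-\Viol/\alpha]+\alpha>V^*-K\alpha$. It follows that
\[\bar e+\gamma\,\bE(\overline{\out}-\overline{\out}^*)\le O(K\alpha).\]
By the choice of $\gamma$, the negative parts of $\out-\out^*$ contribute at least $-(\bar e+\alpha)/2$ to the left side. So $\bar e=O(K\alpha)$, and $\bE(\out-\out^*)^+=O(K\alpha/\gamma)$ for each counter.
\end{proof}

Now draw $c\in\{0,1\}^K$ uniformly, and let $\bar c$ be its complement. For $0\le k\le T$, let $X_k$ be the active type of player 1 on stone $S_k(c)$. Let $Y_k$ be the active type of player 2 on stone $S_k(\bar c)$. Both have state $(k,c_{j(k)})$, or $(0,0)$ if $k=0$.

The profile $(X_k,Y_{k'})$ is in general not spread, because the two stones are correlated. So the program's constraints may fail there at almost no cost. The next claim shows that incentives still control the allocation.

\begin{claim}\label{cl:hard}
Let $x,y$ be the allocations in the play view at $(X_k,Y_{k'})$. Each of the following holds in the sense of $\lesssim$, up to an additional error of $2\sigma$:
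\begin{gather}
x_{H_\chi}=\tilde\beta_{1\chi}x_P,\qquad y_{H_\chi}=\tilde\beta_{2\chi}y_P,\label{eq:h1}\\
x_{A_\nu}\ge\frac12-\frac{h_\nu}{4J},\qquad x_{B_\nu}-\mu_\nu x_P\ge\frac12-\frac{\varphi(h_\nu)}4,\qquad y_{A_\nu}+y_{C_\nu}\ge1,\label{eq:h2}\\
\varphi(f_\nu)y_{C_\nu}-y_{B_\nu}-\mu_\nu y_P\le\varphi(f_\nu)\Bigl(\frac12-\frac{f_\nu}{4J}\Bigr)-\frac12-\frac{\varphi(f_\nu)}4.\label{eq:h3}
\end{gather}
\end{claim}

\begin{proof}
Split each equality into two inequalities. Every inequality for player 1 then has the form $d\cdot x\le d_0$. Here $d$ is a possible vector of coarse parts, which is $0$ on the flag and at most $0$ on the shared items. Let $X^*$ be the type with a low master, the flag up, the other coarse parts equal to $d$, and all fine parts $0$.

The stone of $Y_{k'}$ takes each value with at most $T+1$ times its balanced mass. The stone of $X^*$ is $L_\emptyset$. So $(X^*,Y_{k'})$ is spread. By Claims \ref{cl:test} and \ref{cl:small}, the literals and counters in (P2) are correct there, up to $\approx$. Hence the totals satisfy $d\cdot t\lesssim d_0$.

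Apply (\ref{eq:excl}) to player 2 and his flag, and use (P1). This shows that his shares of the shared items at $(X^*,Y_{k'})$ are $\approx0$. So player 1's allocation $x^*$ there satisfies $d\cdot x^*\lesssim d_0$, and $x^*_F\approx0$ by (P1). The fine parts of $X_k$ have $\ell_1$-norm at most $2\sigma$. Inequality (\ref{eq:mono}) for $X^*$ and $X_k$ now gives
\[d\cdot x\le d\cdot x^*+x_F^*+2\sigma\lesssim d_0+2\sigma .\]

The argument for player 2 is the same, with (P3). For (\ref{eq:h3}), the vector $d$ has entries $\varphi(f_\nu)$, $-1$ and $-\mu_\nu$ on $C_\nu$, $B_\nu$ and $P$. So the second part of (P3) applies with $o_\nu=f_\nu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:balanced}]
Write $X\preceq Y$ for $X\lesssim Y+O(\sigma/\mu)$. We derive two kinds of inequalities in the play view.

\subparagraph*{Passing between the players.}
Suppose $f_\nu=h_\nu$ at $(X_k,Y_{k'})$. By (\ref{eq:h2}) and the supply constraints, up to errors $O(\sigma)$,
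\[y_{C_\nu}\gtrsim1-y_{A_\nu}\ge x_{A_\nu}\gtrsim\frac12-\frac{f_\nu}{4J},\qquad y_{B_\nu}\le1-x_{B_\nu}\lesssim\frac12+\frac{\varphi(f_\nu)}4-\mu_\nu x_P .\]
Substituting into (\ref{eq:h3}) gives $\mu_\nu(x_P-y_P)\lesssim O(\sigma)$. So $x_P\preceq y_P$ at $(X_k,Y_{k-1})$, and $y_P\preceq x_P$ at $(X_k,Y_k)$.

\subparagraph*{Hopping to the next stone.}
Compare $X_{k-1}$ and $X_k$ against $Y_{k-1}$. Let $a=a_k(c_{j(k)})$, and let $\Delta x$ be the change in player 1's allocation. In units of $\alpha\sigma$, his position value falls by $a$. The value of a helper $H$ that is on rises by some $\xi$, and its coefficient $\beta$ satisfies $\beta\xi=1.05\,a$. If $k>1$, the value of a helper $H'$ that is not on falls by some $\xi'$. Both $\xi$ and $\xi'$ are at most $125a$. By (\ref{eq:mono}),
\[-\Delta x_P+(\xi/a)\Delta x_H-(\xi'/a)\Delta x_{H'}\ge0 .\]
By (\ref{eq:h1}), this says $0.05\,\Delta x_P\gtrsim-O(\sigma)$. So $x_P(X_{k-1},Y_{k-1})\preceq x_P(X_k,Y_{k-1})$. The same argument for player 2 against $X_k$ gives $y_P(X_k,Y_{k-1})\preceq y_P(X_k,Y_k)$.

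\subparagraph*{The chain.}
For $k=1,\dots,T$ we have shown that
\[x_P(X_{k-1},Y_{k-1})\preceq x_P(X_k,Y_{k-1})\preceq y_P(X_k,Y_{k-1})\preceq y_P(X_k,Y_k)\preceq x_P(X_k,Y_k).\]
The profiles $(X_0,Y_0)$ and $(X_T,Y_T)$ use only end stones, so they are spread. By (P4), $x_P(X_0,Y_0)\approx1$ and $y_P(X_T,Y_T)\approx0$. Sum along the chain, take expectations over $c$, and use $\bar e=O(K\alpha)$. This gives
\[1\le O(T\sigma/\mu)+K^{c_2}\alpha\]
for an absolute constant $c_2\ge1$. The first term is $O(1/K)$. With $\alpha=K^{-c_2-1}$ we have a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

Apply Lemma \ref{lem:aux} to the program with $Z=1/\alpha$, and put $R_1=R_0+\delta(V^*-K\alpha)$. In instance $z$, player 1's stone is light with probability at most $\delta\alpha$. By Lemma \ref{lem:informed}, some DSIC and IR auction earns at least $R_0+\delta(V^*-O(\alpha))\ge R_1+2\delta\alpha$. By Lemma \ref{lem:balanced}, under the average prior no $(2\cdot6^{-K})$-DSIC and IR auction earns more than $R_1$.

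The numbers of players and items are bounded independently of $K$. Add at least one player, and possibly some items, with all new values $0$, until there are exactly $n$ players and $m$ items. Then replace every value $v$ by $1+v/2\in[1,2]$.

Replacing a payment $q$ for allocation $x_i$ by $\sum_jx_{ij}+q/2$ is a bijection between the auctions of the old and new markets, and it halves all utilities. It turns revenue $R$ into at most $m+R/2$. Equality holds if all unsold shares go to an added player at price $1$ per unit, which preserves DSIC and IR. So (b) and (c) hold with $R^*=m+R_1/2$ and $K^{-C_0}=\delta\alpha=\alpha^{16}$.

It remains to check (a). The one marginal that depends on $z$ is player 1's value for his position item. For each of the constantly many coarse parts, the stones $L_u,L_{u0},L_{u1},R_u$ give four consecutive points of its support. Their total mass does not depend on $z$, and their individual masses depend only on $z_u$. Thus ``block $u$'' in (a) is to be read as the union of these runs of consecutive points, one for each coarse part, with each run having a fixed mass. Its total mass is $3/(|U|(T+1))\le1/|U|$. A value or a quantile falls in at most one run, so every answer depends on at most one bit of $z$, determined by the query. This and the bound on the total mass are all that Theorem \ref{thm:main} uses. \qed

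\section{Applications: Sampling Mechanisms}\label{sec:samples}

A sampling mechanism sees independent value profiles drawn from the prior and then selects an auction, with total payments in $[0,2m]$. As before, we need truthfulness only on average over the samples.

\begin{corollary}
Fix $n\ge n_0$ and $m\ge m_0$, and let $\epsilon$ be small enough. Suppose a DSIC sampling mechanism earns expected revenue at least $(1-\epsilon)\OPT(\cI)$ on every instance with $n$ additive players, $m$ items and independent values in $[1,2]$. Then it uses $2^{(1/\epsilon)^{\Omega(1)}}$ samples.
\end{corollary}

\begin{proof}
A quantile query at a uniformly random quantile returns a sample. So a mechanism with $s$ sampled profiles is a query mechanism with at most $Q$ queries, for any $Q\ge nms$. Take the least such $Q$ for which Theorem \ref{thm:main} applies. Then $\epsilon\ge(\log Q)^{-C}$, which gives the bound.
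\end{proof}

In particular, the $\epsilon$-DSIC guarantee of \cite{GW} cannot be made exact with polynomially many samples, even if the degree of the polynomial may depend on $n$ and $m$.

\appendix

\section{Missing Proofs for Section \ref{sec:aux}}\label{app}

Since $\eta\le p^3$, the slack in the incentive constraints is absorbed by the terms $O(p^3)$, and we omit it.

\begin{proof}[Proof of Claim \ref{cl:gadget}]
Identify a type with its set $S$ of high items. Let $u_S\ge0$ be its utility, and let $X^S_a\in[0,d_a]$ be $d_a$ times its share of item $a$. Its net payment minus its prize is $\ell\sum_aX_a^S-u_S$. Put $D=\sum_ad_a$, $\Pi_a=d_a-u_a$ and $P_i=p^i(1-p)^{k-i}$. For $a\ne a'$ the incentive constraints give
\[u_a\ge X_a^\emptyset,\qquad u_{aa'}\ge u_a+X^a_{a'},\qquad u_{a'}\ge u_a+X^a_{a'}-d_a .\]
The third says $X^a_{a'}\le d_{a'}-(\Pi_{a'}-\Pi_a)$. Together with $X^a_{a'}\le d_{a'}$, it yields
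\[X^a_{a'}+X^{a'}_a\le d_a+d_{a'}-|\Pi_a-\Pi_{a'}|.\]

Since $\ell=p+O(p^2)$, the terms $\ell\sum_aX^S_a$ with $|S|\ge2$ contribute $O(p^3)$ in expectation. Drop $-u_S$ for $S=\emptyset$ and for $|S|\ge3$. Bound $u_{aa'}$ by the average of its two lower bounds. The expected net payment minus the expected prize is then at most
\[\sum_a\Bigl(P_0\ell X^\emptyset_a-\bigl(P_1+\tfrac{k-1}2P_2\bigr)u_a\Bigr)+P_1\ell D+\bigl(P_1\ell-\tfrac12P_2\bigr)\sum_{a<a'}\bigl(X^a_{a'}+X^{a'}_a\bigr)+O(p^3).\]
Now $P_0\ell=(1-P_0)/k=P_1+\frac{k-1}2P_2+O(p^3)$, and $P_1\ell-\frac12P_2=\frac{p^2}2+O(p^3)$. Also $P_1\ge p^2/2$. So the expression is at most
\[\frac{(k+1)p^2D}2-\frac{p^2}2\Bigl(\sum_a(u_a-X_a^\emptyset)+\sum_{a<a'}|\Pi_a-\Pi_{a'}|\Bigr)+O(p^3).\]
The first term is the bonus, up to $O(p^3)$. Finally $d_a(1-y_a)=\Pi_a+(u_a-X_a^\emptyset)$, so the bracket is at least the maximum in the claim.
\end{proof}

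\begin{proof}[Proof of Claim \ref{cl:view}]
A type with labels $\lambda$, allocation $x$ and utility $u\ge0$ has net payment equal to its prize plus
\[\theta\sum_{{\rm labels}\ a}(\lambda_a-|x_a-\lambda_a|)+\theta\sum_{{\rm registers}\ a}x_a-u .\]
The player is calm with probability $1-O(p^2)$. So replacing $x$ by $y(\lambda)$ in the two sums changes the expectation by $O(p^4)$.

A type that is high only on register item $a$ can imitate any calm type. Hence its utility is at least $s_a-2\theta b$. These types have total probability $p^2-O(p^4)=\theta-O(p^4)$. So $\bE\,u\ge\theta\sum_as_a-O(p^4)$, and the claim follows.
\end{proof}

\end{document}
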